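\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}

\title{On the Exact Rate of Nearest Neighbor Regression for Optimal Switching Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Andersson, Avelin and Olofsson proved a uniform concentration bound for one step of the Longstaff--Schwartz algorithm with $k$-nearest neighbor ($k$-NN) regression. Under weaker assumptions on the dynamics, we bound the error of the entire backward induction against the true value function. One inner simulation per state suffices, and the transitions may have polynomial tails. The $M$ simulated trajectories need to cover the region of interest only at the date of evaluation. In dimension $d$ the resulting rate is $(\log M/M)^{1/(d+3)}$, which is slower than the rate $(\log M/M)^{1/(d+2)}$ of a single regression. We prove that no choice of $k$ avoids this loss, even under Gaussian bounds on the transition density. A local choice of $k$ removes the loss and attains the minimax rate, with moment conditions of any order above two. The same rates hold for the profit lost by the fitted strategy.
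\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The operator of a plant with several production modes wants to know what the plant is worth and when to change mode. \emph{Optimal switching} (OS) answers both questions through a dynamic programming equation. In more than a few dimensions this equation is usually solved by simulating the market and running one regression per date and mode, backwards in time. Each regression is trained on the output of the previous one, and the operator sees the error accumulated over all of them.

Andersson, Avelin and Olofsson \cite{AAO25} found that $k$-NN regression performs very well in this scheme. Their main theorem \cite[Theorem 5.3]{AAO25} concerns a single step. Under Gaussian bounds on the transition density and its gradient, it controls, uniformly on a bounded set $Q$, the distance between the estimate and the exact update of the \emph{previous estimate}. The bound contains the factor $\binom{M}{k}$, so the number $m_Y$ of inner simulations per state has to grow with the number $M$ of trajectories. The authors ask for three improvements \cite[Section 8]{AAO25}: a bound against the true value function, a treatment of polynomial tails, and a uniform bound that is useful for $m_Y=1$.

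This paper gives all three. The first is the main difficulty. An error made at a later date anywhere in $\R^d$ affects the value on $Q$, and the assumptions give no lower bound on the density of the simulated states at later dates. We show that regularity of the transition kernel supplies a weak substitute for such a bound, and we determine exactly what this substitute is worth.

Our contributions are as follows. The rates are stated for $m_Y=1$, when balls of radius $r$ centered in $Q$ have mass at least a constant times $r^d$ at the date of evaluation.
\begin{itemize}
\item \textbf{The full backward induction}: We prove a uniform concentration bound for the error against the true value function and for the shortfall of the fitted strategy. It gives $k$-NN the rate $(\log M/M)^{1/(d+3)}$ (Theorem~\ref{thm:1}).
\item \textbf{The exponent $1/(d+3)$ is exact}: Under the assumptions of \cite{AAO25}, there is a problem on which all values of $k$ simultaneously make an error of this order (Theorem~\ref{thm:2}).
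\item \textbf{A minimax optimal variant}: With a local choice of $k$ and clipped targets, the rate becomes $(\log M/M)^{1/(d+2)}$, under moment conditions of any order $q>2$. No method based on the same simulations does better (Theorem~\ref{thm:3} and Proposition~\ref{prop:minimax}).
\item \textbf{Elliptic dynamics}: For uniformly elliptic Euler schemes with jumps and $d\ge2$, ordinary $k$-NN already attains the faster rate (Theorem~\ref{thm:4}).
\end{itemize}

\section{Literature overview}

Regression Monte Carlo goes back to \cite{C96,TVR99,LS01}. The recursion studied here regresses estimated values, as in \cite{TVR99}; we follow \cite{AAO25} in naming it after Longstaff and Schwartz. For OS problems, \cite{ACLP14} gives $L^p$ bounds for regression on a partition of a localized domain, in terms of the smallest probability of a cell. For optimal stopping, \cite{E05} bounds errors in $L^2$ of the law of the state.

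The closest multi-step bounds in supremum norm that we know of are those of Belomestny \cite{B11} and Zhao and Lai \cite{ZL23}. The first treats local polynomial estimates on a bounded state space, with a nondegeneracy condition on the density of the state at every exercise date. The second, improving on \cite{SX18}, treats nearest neighbor $Q$-learning. It obtains the uniform rate $M^{-1/(d+2)}\log M$ on a bounded state space, for bounded mean rewards, when a multi-step transition density is bounded below. On unbounded spaces it bounds an averaged error, under minorization and tail conditions. We work on $\R^d$ with unbounded payoffs and assume no lower bound on any transition density. A smoothed notion of coverage for fitted $Q$-iteration is studied in \cite{HCK26}.

For a single regression, uniform bounds for $k$-NN are well understood \cite{K11,BD15,J19,BPS25}. In particular, the observation that only polynomially many neighbor sets occur, which removes the factor $\binom Mk$, comes from this literature. Our local choice of $k$ is a variant of Kpotufe's rule \cite{K11}, and clipping heavy-tailed observations is a standard device \cite{BCL13}. The covering argument in Lemma~\ref{lem:sparse} is a weighted form of a classical one \cite[Chapter 6]{GKKW02}.

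It is also known that a local $k$ can outperform a global one when the design has regions of low density \cite{ZL19} or under covariate shift \cite{ZH24}; see \cite{Z26} for a minimax theory. The results on covariate shift assume a relation between the training and test distributions. In backward induction such a relation has to be derived from the dynamics. The new parts of this paper are that derivation, the multi-step bounds that follow from it, and the matching lower bound for $k$-NN.

\section{Setup of the problem}

\subsection{Production facility setup}
Let $t_n=n\Delta t$ for $0\le n\le N$, and $T=t_N$. The market is a Markov chain $(X_{t_n})$ in $\R^d$ with transition densities $\rho_n(x,y)$ and marginal laws $\nu_n$. We write
\[
P_nh(x)=\int h(y)\rho_n(x,y)\diff y,\qquad P_{n,m}=P_n\cdots P_{m-1},
\]
with $P_{n,n}$ the identity. There are $D$ modes. Mode $j$ pays at rate $f_j(t,x)$, and a switch from $i$ to $j$ costs $c_{ij}(t,x)$. Put
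\[
w(x)=1+\|x\|,\qquad W(x,y)=1+\frac{\|y-x\|}{w(x)},\qquad\text{so that}\quad w(y)\le w(x)W(x,y).
\]
The following two assumptions are in force throughout.

\begin{assumption}\label{ass:payoff}
The functions $f_j$ and $c_{ij}$ are Borel, $c_{ii}=0$, $c_{ij}\ge0$, and $|f_j(t,x)|\le Fw(x)$ for some $F>0$.
\end{assumption}

\begin{assumption}\label{ass:kernel}
There are $q>2$ and $K\ge1$ such that, for all $n<m$ and $\|x-x'\|\le1$,
\begin{gather}
\E\big[W(x,X_{t_m})^q\mid X_{t_n}=x\big]\le K,\label{eq:moment}\\
\int W(x,y)^q\,|\rho_n(x,y)-\rho_n(x',y)|\diff y\le K\|x-x'\|.\label{eq:lip}
\end{gather}
\end{assumption}

We call the dynamics \emph{sub-exponential} if in addition
\begin{equation}\label{eq:subexp}
\E\big[\exp\big(W(x,X_{t_{n+1}})/K\big)\mid X_{t_n}=x\big]\le2\qquad\text{for all }n,x.
\end{equation}
The hypothesis of \cite{AAO25} is
\begin{equation}\label{eq:AAO}
\rho_n(x,y)\le\lambda_1^{-1}e^{-\lambda_1\|x-y\|^\alpha},\qquad
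\|\nabla_x\rho_n(x,y)\|\le\lambda_2^{-1}e^{-\lambda_2\|x-y\|^\alpha},
\end{equation}
with $\alpha=2$ in their Theorem 5.3 and $\alpha=1$ in their Theorem 5.6. Either version implies \eqref{eq:moment}--\eqref{eq:subexp} for every $q$. Assumption~\ref{ass:kernel} also allows polynomial tails and coefficients of linear growth. These facts are verified in Appendix~\ref{app:verify}.

\subsection{The value function}
The value functions satisfy $V_i(t_N,\cdot)=0$ and
\begin{equation}\label{eq:dpp}
V_i(t_n,x)=\max_j\big[\Delta t\,f_j(t_n,x)-c_{ij}(t_n,x)+g_j^*(t_n,x)\big],\qquad g_j^*(t_n,\cdot)=P_nV_j(t_{n+1},\cdot).
\end{equation}

\subsection{Numerical solution approach}
We use the sampling scheme of \cite{AAO25}. Simulate $M$ independent trajectories $(X^s_{t_n})_n$, $s=1,\dots,M$. From each $X^s_{t_n}$ simulate $m_Y\ge1$ further one-step transitions $\widetilde X^{s,\hat s}_{t_{n+1}}$, all independent given the trajectories. Start from $\widehat V_j(t_N,\cdot)=0$. At date $t_n$, form the targets
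\[
Y^s_{j,t_n}=\frac1{m_Y}\sum_{\hat s=1}^{m_Y}\widehat V_j\big(t_{n+1},\widetilde X^{s,\hat s}_{t_{n+1}}\big),
\]
and regress them on $X^s_{t_n}$. This gives an estimate $\widetilde g_j(t_n,\cdot)$ of
\[
g_j(t_n,\cdot)=P_n\widehat V_j(t_{n+1},\cdot).
\]
With the notation $[z]_H=\max\{-H,\min\{z,H\}\}$, set
\begin{equation}\label{eq:Vhat}
\begin{split}
\widehat g_j(t_n,x)&=[\widetilde g_j(t_n,x)]_{2C_0w(x)},\\
\widehat V_i(t_n,x)&=\max_j\big[\Delta t\,f_j(t_n,x)-c_{ij}(t_n,x)+\widehat g_j(t_n,x)\big].
\end{split}
\end{equation}
This is the truncation of \cite{AAO25}, except that one constant serves for all dates. We fix any $C_0$ with $2C_0\ge TFK^{1/q}$, and put $L=2C_0+\Delta t\,F$.

\subsection{Metrics}
The \emph{fitted strategy} moves from mode $i$ to the smallest maximizer $j$ in \eqref{eq:Vhat}. Let $V^{\mathcal R}_i$ be its expected profit on a new trajectory, with the training data held fixed. For a date $n<N$ and a nonempty bounded set $Q\subset\R^d$, the \emph{value error} and the \emph{shortfall} are
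\[
\mathcal E_n(Q)=\max_i\sup_{x\in Q}|\widehat V_i-V_i|(t_n,x),\qquad
\mathcal S_n(Q)=\max_i\sup_{x\in Q}(V_i-V_i^{\mathcal R})(t_n,x).
\]
We bound both at once through
\[
\mathcal L_n(Q)=\max\{\mathcal E_n(Q),\ \mathcal S_n(Q)/(2N)\}.
\]
If a supremum is not measurable, the upper bounds refer to outer probability.

Let $w_Q=\sup_Qw$, let $B(x,r)$ denote the closed Euclidean ball, and put
\[
\beta(r)=\inf_{x\in Q}\nu_n(B(x,r)).
\]
In the notation of \cite{AAO25}, $\beta(r)=1-\sup_Qp_r^c$. To state explicit rates we use the condition
\begin{equation}\label{eq:mass}
\beta(r)\ge ar^d\qquad\text{for }0<r\le1,
\end{equation}
where $a>0$. It holds, for example, if $Q$ is a cube on which $\nu_n$ has a density bounded away from zero. It involves only the date $t_n$.

\section{Regression models for optimal switching}

Order the states $X^s_{t_n}$ by their distance to $x$, breaking ties by index. Let $\mathcal N^k_{t_n}(x)$ consist of the first $k$ indices, and let $r_{n,k}(x)$ be the $k$-th smallest distance.

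\textbf{$k$-NN.} For a fixed $k\in\{1,\dots,M\}$, the estimator of \cite{AAO25} is
\begin{equation}\label{eq:knn}
\widetilde g_j(t_n,x)=\frac1k\sum_{s\in\mathcal N^k_{t_n}(x)}Y^s_{j,t_n}.
\end{equation}

\textbf{Local $k$-NN.} Take $m_Y=1$ and a parameter $u\ge1$. At $(t_n,x)$, let $k$ be the smallest minimizer of $\sqrt{u/k}+r_{n,k}(x)$ over $\{1,\dots,M\}$. With $S=\mathcal N^k_{t_n}(x)$ and $w_S=\max_{s\in S}w(X^s_{t_n})$, define
\begin{equation}\label{eq:local}
\widetilde g_j(t_n,x)=\frac1k\sum_{s\in S}\big[Y^s_{j,t_n}\big]_{Lw_S\sqrt{k/u}}.
\end{equation}
This rule does not depend on $Q$ or $a$, and it uses no density estimate.

\section{Theoretical guarantees for the Longstaff--Schwartz algorithm}

\subsection{The full backward induction}
Suppose that $q>2+1/d$. Then we can fix $\gamma\in[0,1)$ such that
\begin{equation}\label{eq:gamma}
(q-1)(d+\gamma)>q+d.
\end{equation}
The accumulated bias is described by the functions
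\[
\theta(z)=\min\Big\{1,\ \inf_{0<r\le1,\ \beta(r)>0}\Big(r+\frac z{\beta(r)}\Big)\Big\},\qquad
\omega(p)=\int_0^1\theta\big(p\,t^{-d-\gamma}\big)\diff t .
\]

\begin{theorem}\label{thm:1}
Let $q>2+1/d$ and use $k$-NN regression \eqref{eq:knn}, with any $m_Y\ge1$. There is a constant $C$, depending only on $d,q,\gamma,K$ and $w_Q$, such that for all $\delta\in(0,1]$ and $p\ge2k/M$,
\begin{equation}\label{eq:main}
\P\Big(\mathcal L_n(Q)>CNL\big(\delta+\omega(p)\big)\Big)\le\Psi+4N(2M+1)^{d+1}e^{-Mp/16}.
\end{equation}
Here one may take
\[
\Psi=\begin{cases}
2NDM^{2d}e^{-km_Y\delta^2}&\text{if \eqref{eq:subexp} holds},\\[2pt]
2NDM^{2d}e^{-km_Y\delta/H}+KNMm_YH^{-q}&\text{in general, for any }H\ge1/\delta.
\end{cases}
\]
If \eqref{eq:mass} holds, then $\omega(p)\le\frac{2(d+1)}{1-\gamma}\,(p/a)^{1/(d+1)}$.
\end{theorem}

We record two consequences for a fixed problem as $M\to\infty$.

\medskip\noindent\textbf{(i) Consistency.}
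If $Q$ lies in the support of $\nu_n$, compactness gives $\beta(r)>0$ for every $r>0$. Hence $\omega(p)\to0$ as $p\to0$. For sub-exponential dynamics, $\mathcal L_n(Q)\to0$ in probability whenever $k/M\to0$ and $km_Y/\log M\to\infty$. In particular, $m_Y=1$ is allowed.

\medskip\noindent\textbf{(ii) Rates.}
Under \eqref{eq:subexp} and \eqref{eq:mass}, and for $k\ge\log M$,
\begin{equation}\label{eq:rate}
\mathcal L_n(Q)=O_{\P}\Bigg(\sqrt{\frac{\log M}{km_Y}}+\Big(\frac kM\Big)^{1/(d+1)}\Bigg).
\end{equation}
For $m_Y=1$ and $k=\lceil M^{2/(d+3)}(\log M)^{(d+1)/(d+3)}\rceil$ this gives
\[
\mathcal L_n(Q)=O_\P\big((\log M/M)^{1/(d+3)}\big).
\]
Taking $H=1/\delta$ shows that the last rate holds without \eqref{eq:subexp} if $q>d+3$.

\subsection{Sharpness of the rate}
The bias of a single regression is of order $(k/M)^{1/d}$; see Remark~\ref{rem:onestep}. The next theorem shows that the larger term in \eqref{eq:rate} is necessary.

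Let $\mathcal C_d$ be the class of problems with $N=3$, $\Delta t=1$, $D=2$, $c_{12}=c_{21}=1$, $|f_j|\le2$ and $\nu_0$ uniform on $Q=[0,1]^d$, whose kernels satisfy \eqref{eq:AAO} with $\alpha=2$ and $\lambda_1=\lambda_2=\lambda(d)$. The constant $\lambda(d)>0$ is fixed in Appendix~\ref{app:lower}. On this class, Assumptions~\ref{ass:payoff} and~\ref{ass:kernel}, \eqref{eq:subexp} and \eqref{eq:mass} hold with uniform constants, for $n=0$ and any fixed $q$.

\begin{theorem}\label{thm:2}
There is $M_0=M_0(d)$ such that for each $\varepsilon\in(0,2^{-11}]$ some problem in $\mathcal C_d$ has the following property. For all $M\ge M_0$ and $m_Y\ge1$, with probability at least $1/2$, $k$-NN regression gives
\[
\mathcal E_0(Q)\ge\varepsilon\qquad\text{and}\qquad\mathcal S_0(Q)\ge\varepsilon
\]
simultaneously for all $k\in\{1,\dots,M\}$ that satisfy
\begin{equation}\label{eq:badk}
\sqrt{\frac{\log M}{km_Y}}+\Big(\frac kM\Big)^{1/(d+1)}\ge2^{11}\varepsilon .
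\end{equation}
\end{theorem}

Thus both terms in \eqref{eq:rate} are sharp. The left side of \eqref{eq:badk} is at least the geometric mean of its terms with weights $\frac2{d+3}$ and $\frac{d+1}{d+3}$. Therefore \emph{every} $k$ satisfies \eqref{eq:badk} when
\[
\varepsilon=2^{-11}\Big(\frac{\log M}{Mm_Y}\Big)^{1/(d+3)}.
\]
The lower bound consequently applies to a $k$ chosen by cross-validation, or even with knowledge of the true value function. It also shows that increasing $m_Y$ does not improve the exponent in terms of the simulation budget $Mm_Y$.

\subsection{The minimax rate}

\begin{theorem}\label{thm:3}
Let $q>2$, assume \eqref{eq:mass}, and use local $k$-NN regression \eqref{eq:local}. There is a constant $C$, depending only on $d,q,K,a$ and $w_Q$, such that for every choice of $u\ge1$,
\[
\P\Big(\mathcal L_n(Q)>CNL\,(u/M)^{1/(d+2)}\Big)\le6ND(2M+1)^{2d+1}e^{-u}.
\]
\end{theorem}

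The choice $u=(2d+2)\log(2M+1)$ gives the rate $(\log M/M)^{1/(d+2)}$. The classical lower bound argument for regression \cite{S82,T09} adapts to our setting and shows that this rate is optimal, including the logarithm.

\begin{proposition}\label{prop:minimax}
Consider any method that computes value estimates and a feedback strategy from the payoffs, the costs and the simulated data. If $Mm_Y$ exceeds a constant depending only on $d$, there is a problem in $\mathcal C_d$ on which, with probability at least $1/2$,
\[
\min\{\mathcal E_0(Q),\mathcal S_0(Q)\}\ge\frac1{32}\Big(\frac{\log(Mm_Y)}{Mm_Y}\Big)^{1/(d+2)}.
\]
\end{proposition}

\subsection{The elliptic case}
For $\kappa\ge1$, consider the condition
\begin{equation}\label{eq:kappa}
\int W(x,y)^q\,\big|\rho_n(x,y)^{1/\kappa}-\rho_n(x',y)^{1/\kappa}\big|^\kappa\diff y\le K\|x-x'\|^\kappa,\qquad\|x-x'\|\le1.
\end{equation}
For $\kappa=1$ this is \eqref{eq:lip}. For larger $\kappa$ it further restricts how fast a small transition probability can vanish.

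\begin{theorem}\label{thm:4}
Let $d\ge2$ and $q>2d/(d-1)$. Assume \eqref{eq:mass}, and \eqref{eq:kappa} for some $\kappa>d/(d-1)$. Then $k$-NN regression satisfies \eqref{eq:main} with $p^{1/d}$ in place of $\omega(p)$, and with $C$ depending only on $d,q,\kappa,K,a$ and $w_Q$.
\end{theorem}

If in addition \eqref{eq:subexp} holds or $q>d+2$, then $m_Y=1$ and $k=\lceil M^{2/(d+2)}(\log M)^{d/(d+2)}\rceil$ give the rate $(\log M/M)^{1/(d+2)}$. By Proposition~\ref{prop:euler} with $\kappa=3$, this covers uniformly elliptic Euler schemes with Lipschitz coefficients whose jumps have a finite moment of some order greater than $d+5$.

\section{Discussion and conclusion}

\subsection{Interpretation of the results}
Under \eqref{eq:AAO}, the states in a ball of radius $\varepsilon$ can move with probability of order $\varepsilon$ to a region that is not reached from the other simulated states. The region contributes order $\varepsilon$ to their value but receives only about $M\varepsilon^{d+1}$ trajectories. If $k$ is much larger than this number, $k$-NN averages the region away. On the other hand, controlling the noise requires $k\gtrsim\varepsilon^{-2}\log M$ when $m_Y=1$. The two constraints together give the exponent $1/(d+3)$. Lemma~\ref{lem:coverage} shows that no region of comparable importance can be visited much more rarely. The local rule avoids the conflict by using few neighbors in such a region, where a rough estimate is enough.

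\subsection{Limitations}
The constant $K$ depends on $\Delta t$ and $N$, so the bounds are not uniform as $\Delta t\to0$. The lower bounds are worst-case statements, and Theorem~\ref{thm:2} concerns one $k$ shared by all states and dates. Proposition~\ref{prop:euler} does not cover volatilities that vanish at zero price, as in some benchmarks of \cite{AAO25}. We have not tested the local rule numerically.

\subsection{Future work}
It would be useful to find the exact rate for degenerate diffusions, where \eqref{eq:lip} can fail. We also leave open the exact rate of $k$-NN without clipped targets when $q\le d+3$.

\appendix

\section{Proof of Theorem~\ref{thm:1}}

The proof has three parts. We first reduce the total error to regression errors integrated against the kernels $P_{n,m}(x,\cdot)$. We then collect the standard tools that control one regression. Finally, we integrate the neighbor radius against $P_{n,m}(x,\cdot)$, which is the main step.

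\subsection{Propagation of errors}

\begin{lemma}\label{lem:growth}
For all $m<N$ and all $j$, we have $|g_j^*(t_m,\cdot)|\le2C_0w$ and $|\widehat V_j(t_m,\cdot)|\le Lw$. Moreover,
\[
|g_j(t_m,y)-g_j(t_m,y')|\le KLw(y)\|y-y'\|\qquad\text{if }\|y-y'\|\le1.
\]
\end{lemma}

\begin{proof}
Since $c_{ii}=0\le c_{ij}$, any real numbers $a_j$ satisfy $a_i\le\max_j(a_j-c_{ij})\le\max_ja_j$. Applied to \eqref{eq:Vhat}, this gives the bound on $\widehat V_j$. Applied repeatedly to \eqref{eq:dpp}, it gives
\[
|g_j^*(t_m,\cdot)|\le\Delta t\,F\sum_{l=m+1}^{N-1}P_{m,l}w\le TFK^{1/q}w,
\]
where we used \eqref{eq:moment}. The last claim follows from \eqref{eq:lip}, because $|\widehat V_j(t_{m+1},z)|\le Lw(y)W(y,z)^q$.
\end{proof}

\begin{lemma}\label{lem:propagation}
Let $b_n,\dots,b_{N-1}$ be nonnegative Borel functions. Suppose that, for all $j$, all $n\le m<N$ and all $y$ with $b_m(y)<1$,
\begin{equation}\label{eq:localerror}
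|\widetilde g_j(t_m,y)-g_j(t_m,y)|\le6KL\,w(y)b_m(y).
\end{equation}
Then
\[
\mathcal L_n(Q)\le6KL\sup_{x\in Q}\sum_{m=n}^{N-1}P_{n,m}(wb_m)(x).
\]
\end{lemma}

\begin{proof}
Let $e_m=\max_j|\widehat g_j-g^*_j|(t_m,\cdot)$ and $e_N=0$. Then $|\widehat V_i-V_i|(t_m,\cdot)\le e_m$, and hence $|g_j-g_j^*|(t_m,\cdot)\le P_me_{m+1}$. By Lemma~\ref{lem:growth}, the truncation projects onto an interval that contains $g_j^*$. It therefore cannot increase the distance to $g_j^*$. At points where $b_m<1$ we obtain
\[
e_m\le6KL\,wb_m+P_me_{m+1}.
\]
At the other points the same inequality holds because $e_m\le4C_0w\le2Lw$. Iterating,
\begin{equation}\label{eq:iterate}
e_m\le6KL\sum_{l=m}^{N-1}P_{m,l}(wb_l).
\end{equation}
The case $m=n$ bounds $\mathcal E_n(Q)$.

Let $s_m=\max_i(V_i-V_i^{\mathcal R})(t_m,\cdot)$. The fitted strategy never pays a cost above $2Lw$, so its profit is integrable. The mode that it selects is within $2e_m$ of attaining the maximum in \eqref{eq:dpp}. Thus $s_m\le2e_m+P_ms_{m+1}$, and so $s_n\le2\sum_{m=n}^{N-1}P_{n,m}e_m$. Inserting \eqref{eq:iterate} gives the bound on $\mathcal S_n(Q)/(2N)$.
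\end{proof}

\subsection{Tools for one regression}

\begin{lemma}\label{lem:conc}
Let $Z_1,\dots,Z_\ell$ be independent random variables.
\begin{enumerate}
\item[(a)] If $\E Z_i^2\le K$, $\delta>0$ and $H\ge1/\delta$, then
$\P\big(\big|\frac1\ell\sum_i([Z_i]_H-\E Z_i)\big|>3K\delta\big)\le2e^{-\ell\delta/H}$.
\item[(b)] If $\E e^{|Z_i|/K}\le2$ and $0<\delta\le1$, then
$\P\big(\big|\frac1\ell\sum_i(Z_i-\E Z_i)\big|>3K\delta\big)\le2e^{-\ell\delta^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\xi_i=[Z_i]_H/H$. Since $e^z\le1+z+z^2$ on $[-1,1]$, we have $\E e^{\pm(\xi_i-\E\xi_i)}\le e^{K/H^2}$. By Markov's inequality, outside an event of probability $2e^{-\ell\delta/H}$ the average of the $[Z_i]_H$ is within $K/H+\delta$ of its mean. Also $|\E[Z_i]_H-\E Z_i|\le K/H$. The sum of the two errors is at most $3K\delta$.

(b) Expanding the exponential gives
\[
\E e^{\pm\delta Z_i/K}\le1\pm\delta\,\E Z_i/K+\delta^2\,\E\big(e^{|Z_i|/K}-1\big).
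\]
Hence $\E e^{\pm\delta(Z_i-\E Z_i)/K}\le e^{\delta^2}$, and Markov's inequality applies again.
\end{proof}

\begin{lemma}\label{lem:geometry}
Fix a date $t_m$.
\begin{enumerate}
\item[(a)] For each $k$, the set $\mathcal N^k_{t_m}(y)$ takes at most $M^{2d}$ values as $y$ ranges over $\R^d$.
\item[(b)] Let $p>0$. With probability at least $1-4(2M+1)^{d+1}e^{-Mp/16}$, every closed ball $B$ with $\nu_m(B)\ge p$ contains at least $M\nu_m(B)/2$ of the states $X^s_{t_m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The ordering of the states, ties included, is determined by the signs in $\{-,0,+\}$ of the $h=\binom M2$ affine functions $y\mapsto\|y-X^s_{t_m}\|^2-\|y-X^{s'}_{t_m}\|^2$. An arrangement of $h$ hyperplanes in $\R^d$ has at most $\sum_{i\le d}2^i\binom hi\le(2h+1)^d\le M^{2d}$ faces of all dimensions.

(b) We use the relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{BBL05}. Let $\widehat\nu$ be the empirical measure of $M$ independent samples from $\nu$, and consider a class of sets with shatter coefficients $\mathbb S(\cdot)$. The inequality states that, outside an event of probability $4\mathbb S(2M)e^{-M\eta^2/4}$, every set $B$ in the class satisfies $\nu(B)-\widehat\nu(B)\le\eta\sqrt{\nu(B)}$. Closed balls have VC dimension $d+1$, so $\mathbb S(2M)\le(2M+1)^{d+1}$. Take $\eta=\sqrt p/2$.
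\end{proof}

\subsection{Integrating the neighbor radius}
In this subsection $p>0$, and $\gamma$ is any nonnegative number that satisfies \eqref{eq:gamma}. We will later need $\gamma=2$ as well as $\gamma<1$. Define the deterministic radius
\begin{equation}\label{eq:radius}
R_m(y)=\inf\Big(\big\{r\in(0,1]:r^\gamma\nu_m(B(y,r))\ge p\big\}\cup\{1\}\Big).
\end{equation}
It is $1$-Lipschitz in $y$, since $B(y,r)\subset B(y',r+\|y-y'\|)$. The first lemma says that the set where $R_m$ is large has little mass, whatever the law $\nu_m$ is.

\begin{lemma}\label{lem:sparse}
For $t\in(0,1)$ let $A_t=\{y:R_m(y)>t\,w(y)^{q-1}\}$. Then
\[
\int_{A_t}w^q\diff\nu_m\le C(d,q,\gamma)\,p\,t^{-d-\gamma}.
\]
\end{lemma}

\begin{proof}
For $\Lambda\in\{1,2,4,\dots\}$ put $A_{t,\Lambda}=A_t\cap\{\Lambda\le w<2\Lambda\}$ and $\tau=t\Lambda^{q-1}$. Suppose that $A_{t,\Lambda}$ is nonempty. Each of its points satisfies $\tau<R_m(y)\le1$, and therefore $\nu_m(B(y,\tau))<p\tau^{-\gamma}$. By comparing volumes, a maximal $\tau$-separated subset of $A_{t,\Lambda}$ has at most $(1+4\Lambda/\tau)^d\le(5\Lambda/\tau)^d$ points. The balls of radius $\tau$ around these points cover $A_{t,\Lambda}$. Hence
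\[
\int_{A_{t,\Lambda}}w^q\diff\nu_m\le(2\Lambda)^q(5\Lambda/\tau)^d\,p\tau^{-\gamma}
=2^q5^d\,p\,t^{-d-\gamma}\Lambda^{q+d-(q-1)(d+\gamma)}.
\]
The sum over $\Lambda$ converges by \eqref{eq:gamma}.
\end{proof}

The next lemma replaces a coverage assumption at later dates. If a set is reached from $x$, it is also reached from the states near $x$, and these states have positive mass under $\nu_n$.

\begin{lemma}\label{lem:coverage}
Assume \eqref{eq:kappa} for some $\kappa\ge1$. Let $m>n$, let $A$ be a Borel set, and put $z=\int_Aw^q\diff\nu_m$. For all $x\in Q$ and all $r\in(0,1]$ with $\beta(r)>0$,
\[
P_{n,m}(w^q\one_A)(x)\le2^{\kappa-1}K^2w_Q^q\,\min\Big\{1,\ r^\kappa+\frac z{\beta(r)}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $h=P_{n+1,m}(w^q\one_A)$ and $v=P_nh$. By \eqref{eq:moment}, $0\le h(y)\le Kw(y)^q\le Kw_Q^qW(x,y)^q$ and $v(x)\le Kw_Q^q$. For $x'\in B(x,r)$, the triangle inequality in $L^\kappa(h(y)\diff y)$ and \eqref{eq:kappa} give
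\[
\big|v(x)^{1/\kappa}-v(x')^{1/\kappa}\big|^\kappa
\le\int h(y)\big|\rho_n(x,y)^{1/\kappa}-\rho_n(x',y)^{1/\kappa}\big|^\kappa\diff y\le K^2w_Q^qr^\kappa .
\]
Thus $v(x)\le2^{\kappa-1}\big(K^2w_Q^qr^\kappa+v(x')\big)$. Average this inequality over $x'\in B(x,r)$ with respect to $\nu_n$. The average of $v$ is at most $z/\beta(r)$, because $v\ge0$ and $\int v\diff\nu_n=z$.
\end{proof}

\begin{lemma}\label{lem:integrated}
Let $x\in Q$ and $n\le m<N$.
\begin{enumerate}
\item[(a)] If $\gamma<1$, then $P_{n,m}(wR_m)(x)\le C\omega(p)$, where $C=C(d,q,\gamma,K,w_Q)$.
\item[(b)] Assume \eqref{eq:mass} and \eqref{eq:kappa}, and suppose that $d+\gamma\ne1+d/\kappa$. Then
\[
P_{n,m}(wR_m)(x)\le C\,p^{1/\max\{d+\gamma,\ 1+d/\kappa\}},
\]
where $C=C(d,q,\gamma,\kappa,K,a,w_Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $0\le w^{1-q}R_m\le1$, Tonelli's theorem gives
\begin{equation}\label{eq:layer}
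P_{n,m}(wR_m)(x)=\int_0^1P_{n,m}(w^q\one_{A_t})(x)\diff t .
\end{equation}

(a) The function $\theta$ is nondecreasing, and $\theta(cz)\le c\,\theta(z)$ for $c\ge1$. For $m>n$, Lemma~\ref{lem:sparse} and Lemma~\ref{lem:coverage} with $\kappa=1$ therefore bound the integrand in \eqref{eq:layer} by $C\theta(pt^{-d-\gamma})$.

For $m=n$, write $R=R_n(x)$. If $r\le r'<R$, then $\beta(r)\le\nu_n(B(x,r'))<p(r')^{-\gamma}$. Letting $r'\uparrow R$ gives $p/\beta(r)\ge R^\gamma\ge R$. So $r+p/\beta(r)\ge R$ for every $r$ in the definition of $\theta$, and $R\le\theta(p)\le\omega(p)$.

(b) Put $\sigma_1=d+\gamma$ and $\sigma_2=1+d/\kappa$. Choosing $r^{\kappa+d}=z/a$ in Lemma~\ref{lem:coverage} when $0<z\le a$, and letting $r\to0$ when $z=0$, we get
\[
P_{n,m}(w^q\one_A)(x)\le C\min\{1,z^{1/\sigma_2}\}.
\]
For $m>n$, Lemma~\ref{lem:sparse} now bounds \eqref{eq:layer} by a constant times
\[
I=\int_0^1\min\big\{1,(pt^{-\sigma_1})^{1/\sigma_2}\big\}\diff t.
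\]
If $\sigma_1<\sigma_2$, dropping the minimum gives $I\le\frac{\sigma_2}{\sigma_2-\sigma_1}p^{1/\sigma_2}$. If $\sigma_1>\sigma_2$, integrating over $(0,\infty)$ gives $I\le\frac{\sigma_1}{\sigma_1-\sigma_2}p^{1/\sigma_1}$. For $m=n$, \eqref{eq:mass} gives
\[
R_n(x)\le\min\{1,(p/a)^{1/\sigma_1}\}\le(p/a)^{1/\max\{\sigma_1,\sigma_2\}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Fix $m$ and $j$. Condition on the trajectories and on the one-step transitions started at dates after $t_m$. This fixes $\widehat V_j(t_{m+1},\cdot)$ and all neighbor sets, and the transitions started at $t_m$ remain independent. For a neighbor set $S$ let $w_S=\max_{s\in S}w(X^s_{t_m})$, and define
\begin{equation}\label{eq:Z}
Z_{s,\hat s}=\frac{\widehat V_j\big(t_{m+1},\widetilde X^{s,\hat s}_{t_{m+1}}\big)}{Lw_S},\qquad s\in S,\quad1\le\hat s\le m_Y.
\end{equation}
The conditional mean of $Z_{s,\hat s}$ is $g_j(t_m,X^s_{t_m})/(Lw_S)$. By Lemma~\ref{lem:growth},
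\[
|Z_{s,\hat s}|\le W_{m,s,\hat s}:=W\big(X^s_{t_m},\widetilde X^{s,\hat s}_{t_{m+1}}\big),
\]
so the conditional second moment is at most $K$.

We claim that, outside an event of probability $\Psi$,
\begin{equation}\label{eq:noise}
\Big|\frac1k\sum_{s\in S}\big(Y^s_{j,t_m}-g_j(t_m,X^s_{t_m})\big)\Big|\le3KLw_S\delta\qquad\text{for all }m,j,S.
\end{equation}
Under \eqref{eq:subexp}, this follows from Lemma~\ref{lem:conc}(b) with $\ell=km_Y$, Lemma~\ref{lem:geometry}(a) and a union bound. In general we use Lemma~\ref{lem:conc}(a) instead. The clipping in that lemma has no effect if all $W_{m,s,\hat s}\le H$. By \eqref{eq:moment}, this fails with probability at most $KNMm_YH^{-q}$. The claim follows.

Suppose that \eqref{eq:noise} holds, and that the event in Lemma~\ref{lem:geometry}(b) holds at every date. The probability that this fails is at most the right side of \eqref{eq:main}. If $r\le1$ and $r^\gamma\nu_m(B(y,r))\ge p$, then $B(y,r)$ contains at least $Mp/2\ge k$ states. Hence $R_m(y)<1$ implies $r_{m,k}(y)\le R_m(y)$. In that case $w_S\le2w(y)$ for $S=\mathcal N^k_{t_m}(y)$, and \eqref{eq:noise} and Lemma~\ref{lem:growth} give
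\begin{equation}\label{eq:onestep}
|\widetilde g_j(t_m,y)-g_j(t_m,y)|\le KLw(y)\big(6\delta+r_{m,k}(y)\big).
\end{equation}
So \eqref{eq:localerror} holds with $b_m=\delta+R_m$. Now \eqref{eq:main} follows from Lemma~\ref{lem:propagation}, Lemma~\ref{lem:integrated}(a) and $P_{n,m}w\le Kw$.

Finally, under \eqref{eq:mass}, the choice $r=(z/a)^{1/(d+1)}$ gives $\theta(z)\le2(z/a)^{1/(d+1)}$ for $0<z\le a$, and this bound is trivial for $z>a$. Integrating it gives the stated bound on $\omega$.
\end{proof}

\begin{remark}\label{rem:onestep}
The same tools sharpen the one-step statement of \cite[Theorem 5.3]{AAO25}. There $|\widehat V_j(t_{n+1},\cdot)|\le Lw$ is a hypothesis, the truncation level at $t_n$ may be taken to be $KLw\ge|g_j|$, and the target $\widetilde V_i$ is given by \eqref{eq:dpp} with $g_j$ in place of $g_j^*$. Under \eqref{eq:subexp}, for $\delta\le1$ and $k\le M\beta(\delta)/2$, \eqref{eq:onestep} and Lemma~\ref{lem:geometry}(b) give
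\[
\P\Big(\sup_{x\in Q}|\widehat V_i-\widetilde V_i|(t_n,x)>7KLw_Q\delta\Big)\le2DM^{2d}e^{-km_Y\delta^2}+4(2M+1)^{d+1}e^{-M\beta(\delta)/16}.
\]
One-step bounds of this type are known \cite{K11,J19}.
\end{remark}

\section{Proof of Theorem~\ref{thm:2}}\label{app:lower}

\subsection{A family of problems}
Let $\mathbf e_1$ be the first coordinate vector, and consider the unit cubes
\[
U_0=Q=[0,1]^d,\qquad U_-=Q-3\sqrt d\,\mathbf e_1,\qquad U_+=Q+9\sqrt d\,\mathbf e_1 .
\]
A point of one cube is closer to every point of that cube than to any point of another cube. A point of $U_0\cup U_-$ is closer to every point of $U_0\cup U_-$ than to any point of $U_+$.

Fix a smooth, compactly supported $\chi:\R^d\to[0,1]$ that equals $1$ on the cubes, and let $\varphi$ be the standard Gaussian density. Let $\pi=(\pi_-,\pi_0,\pi_+)$ be nonnegative $C^1$ functions on $\R^d$ with sum $1$ and $\|\nabla\pi_\pm\|\le4$. Define
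\[
\rho^\pi(x,y)=\chi(x)\sum_{\iota\in\{-,0,+\}}\pi_\iota(x)\one_{U_\iota}(y)+(1-\chi(x))\varphi(y-x).
\]
The first term and its $x$-gradient are uniformly bounded and vanish outside a fixed compact set of pairs $(x,y)$. So all these kernels satisfy \eqref{eq:AAO} with $\alpha=2$ and a common constant $\lambda_1=\lambda_2=\lambda(d)$. This is the constant in the definition of $\mathcal C_d$.

Fix one such triple $\bar\pi$ with $\bar\pi_\iota=1$ on $U_\iota$, and let $\rho_1=\rho_2=\rho^{\bar\pi}$. From date $t_1$ on, the chain then stays in its cube. The function $\phi=\bar\pi_+-\bar\pi_-$ equals $-1,0,1$ on $U_-,U_0,U_+$ respectively. Take
\[
f_1=0,\qquad f_2(t_1,\cdot)=0,\qquad f_2(t_2,\cdot)=\phi .
\]
It remains to choose $\rho_0=\rho^\pi$ and a function $f_2(t_0,\cdot)$ with values in $[0,2]$.

Switching costs $1$ and $|\phi|\le1$, so nothing is gained by switching at $t_1$ or $t_2$, in either the exact or the estimated recursion. The truncation is inactive since $2C_0\ge1$. Hence $g_1^*=\widehat g_1=0$ at all dates, and
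\begin{equation}\label{eq:example}
g_2^*(t_0,\cdot)=\pi_+-\pi_-\ \text{ on }Q,\qquad
\widehat V_2(t_1,y)=\frac1k\sum_{s\in\mathcal N^k_{t_1}(y)}\phi(X^s_{t_1}).
\end{equation}
The gain from switching from mode $1$ to mode $2$ at $t_0$ is $G=f_2(t_0,\cdot)-1+g_2^*(t_0,\cdot)$. Let $\widehat G$ be the same expression with $\widehat g_2$. Then
\[
V_1(t_0,\cdot)=\max\{0,G\},\qquad V_2(t_0,\cdot)=1+G,\qquad\widehat V_2(t_0,\cdot)=1+\widehat G .
\]
A wrong decision in mode $1$ at $(t_0,x)$ loses at least $|G(x)|$. Therefore
\begin{equation}\label{eq:wrong}
|G(x)|=\varepsilon\ \text{ and }\ G(x)\widehat G(x)<0\ \text{ for some }x\in Q
\quad\Longrightarrow\quad\min\{\mathcal E_0(Q),\mathcal S_0(Q)\}\ge\varepsilon .
\end{equation}

Finally, fix a $C^1$ function $\psi$ that vanishes outside the open unit ball, with $0\le\psi\le\psi(0)=1$ and $\|\nabla\psi\|\le2$. Put
\[
\psi_{z,\varepsilon}(x)=2\varepsilon\,\psi\Big(\frac{x-z}{4\varepsilon}\Big).
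\]
This bump has height $2\varepsilon$ and gradient at most $1$, and its support has volume at most $(8\varepsilon)^d$.

\subsection{Proof of the theorem}
Let $\pi_-$ depend only on the first coordinate $x_1$, take values in $[0,1/2]$, vanish for $x_1\le1/2$, and equal $1/2$ for $x_1\ge3/4$. Let
\[
x_*=(\tfrac14,\tfrac12,\dots,\tfrac12),\qquad\pi_+=\psi_{x_*,\varepsilon},\qquad f_2(t_0,\cdot)=1-\varepsilon+\pi_- .
\]
Then $G=\pi_+-\varepsilon$ on $Q$. In particular $G(x_*)=\varepsilon$, and $G=-\varepsilon$ on $Q'=Q\cap\{x_1\ge3/4\}$.

If $k>M^{2/3}$, the first term in \eqref{eq:badk} is at most $M^{-1/3}\sqrt{\log M}$ and the second is at least $M^{-1/6}$. So for large $M$, every $k$ that satisfies \eqref{eq:badk} falls under one of the following two cases.

\medskip\noindent\textbf{Case 1: $\varepsilon\le2^{-10}(k/M)^{1/(d+1)}$.}
We use two events that do not depend on $k$. Let $M_+$ be the number of trajectories in $U_+$ at $t_1$. Since $\E M_+\le2\varepsilon(8\varepsilon)^dM$, with probability at least $7/8$ we have
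\begin{equation}\label{eq:E1}
M_+\le2M(8\varepsilon)^{d+1}.
\end{equation}
Let $\Pi_k$ be the proportion of the $km_Y$ one-step transitions from the $k$ nearest neighbors of $x_*$ at $t_0$ that land in $U_+$. Given the trajectories, the landing indicators are independent with means at most $2\varepsilon$. Listed in the order of the neighbors, they can be dominated by an i.i.d.\ Bernoulli$(2\varepsilon)$ sequence. The running averages of that sequence form a reverse martingale. By Doob's maximal inequality, with probability at least $7/8$,
\begin{equation}\label{eq:E2}
\Pi_k\le16\varepsilon\qquad\text{for all }k.
\end{equation}

Assume \eqref{eq:E1} and \eqref{eq:E2}. In the present case $M_+/k\le2\cdot2^{-7(d+1)}\le1/32$. By \eqref{eq:example}, $\widehat V_2(t_1,\cdot)\le M_+/k$ everywhere.

If $k\le M/2$, then $M-M_+\ge k$. Points of $U_0\cup U_-$ then have no neighbors in $U_+$, so $\widehat V_2(t_1,\cdot)\le0$ on $U_0\cup U_-$. It follows that
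\[
\widehat g_2(t_0,x_*)\le\Pi_kM_+/k\le\varepsilon/2.
\]
If $k>M/2$, then $\widehat g_2(t_0,x_*)\le M_+/k\le4(8\varepsilon)^2\le\varepsilon/2$. Either way $\widehat G(x_*)\le-\varepsilon/2$, and \eqref{eq:wrong} applies.

\medskip\noindent\textbf{Case 2: $k\le M^{2/3}$ and $\varepsilon\le2^{-10}\sqrt{\log M/(km_Y)}$.}
Below, $c>0$ depends only on $d$. For large $M$, the set $Q'$ contains at least $cM^{1/6}$ disjoint closed balls of radius $M^{-1/(6d)}$. Each has $\nu_0$-mass at least $cM^{-1/6}$. Also $\nu_1(U_0)\ge1/8$ and $\nu_1(U_-)\ge1/8$. By Chernoff's bound, with probability tending to one, each ball contains at least $M^{2/3}$ states at $t_0$, and each of $U_0$ and $U_-$ contains at least $M^{2/3}$ states at $t_1$. Condition on such trajectories.

By \eqref{eq:example}, $\widehat V_2(t_1,\cdot)=\phi$ on $U_0\cup U_-$. The $k$ nearest neighbors of the center $z$ of a ball lie in that ball, and their transitions go to $U_0$ or $U_-$ with probability $1/2$ each. With $\ell=km_Y$, we therefore have
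\[
\widehat G(z)-G(z)=\frac{\Sigma_z}{2\ell},
\]
where $\Sigma_z$ is a sum of $\ell$ independent symmetric signs. These sums are independent for different centers.

Put $b=\min\{\ell,\lfloor(\log M)/36\rfloor\}$, which is positive for large $M$. Split the signs into $b$ blocks, each of size at least $\ell/(2b)$. A sum of $h$ signs has second moment $h$ and fourth moment at most $3h^2$. By the Paley--Zygmund inequality and symmetry, it is at least $\sqrt h/2$ with probability at least $3/32$. So with probability at least $(3/32)^b\ge e^{-3b}\ge M^{-1/12}$,
\[
\frac{\Sigma_z}{2\ell}\ge\sqrt{\frac b{32\ell}}\ge\frac1{48}\min\Big\{1,\sqrt{\frac{\log M}\ell}\Big\}>\varepsilon .
\]
When this happens, $\widehat G(z)>0$ and \eqref{eq:wrong} applies. The probability that for some $k$ in Case 2 it happens at no center is at most $M\exp(-cM^{1/12})$.

\medskip
The total failure probability in the two cases is at most $1/4+o(1)$ as $M\to\infty$, uniformly in $\varepsilon$ and $m_Y$. This proves the theorem.\qed

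\section{Proofs of Theorem~\ref{thm:3} and Proposition~\ref{prop:minimax}}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
Take $\gamma=2$ and $p=16u/M$ in \eqref{eq:radius}. Condition \eqref{eq:gamma} holds, because
\[
(q-1)(d+2)-q-d=(d+1)(q-2)>0.
\]
At each date there are at most $M^{2d+1}$ neighbor sets $S$ of all sizes. Apply Lemma~\ref{lem:conc}(a) conditionally to the variables \eqref{eq:Z}, with $\ell=|S|$, $\delta=\sqrt{u/|S|}$ and $H=1/\delta$. Outside an event of probability $2NDM^{2d+1}e^{-u}$ we get, for all $m$, $j$ and $S$,
\[
\Big|\frac1{|S|}\sum_{s\in S}\Big(\big[Y^s_{j,t_m}\big]_{Lw_S\sqrt{|S|/u}}-g_j(t_m,X^s_{t_m})\Big)\Big|\le3KLw_S\sqrt{u/|S|}.
\]
Assume this, and assume the event in Lemma~\ref{lem:geometry}(b) at every date. The total failure probability is at most $6ND(2M+1)^{2d+1}e^{-u}$.

If $r\le1$ and $r^2\nu_m(B(y,r))\ge p$, then $B(y,r)$ contains $k'\ge8u/r^2$ states, and $\sqrt{u/k'}+r_{m,k'}(y)\le2r$. Whenever $2R_m(y)<1$, the value $k$ selected at $(t_m,y)$ therefore satisfies
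\[
\sqrt{u/k}+r_{m,k}(y)\le2R_m(y)<1 .
\]
In particular $w_S\le2w(y)$. Together with Lemma~\ref{lem:growth}, this gives
\[
|\widetilde g_j(t_m,y)-g_j(t_m,y)|\le KLw(y)\big(6\sqrt{u/k}+r_{m,k}(y)\big)\le12KLw(y)R_m(y).
\]
Thus \eqref{eq:localerror} holds with $b_m=2R_m$. We conclude by Lemma~\ref{lem:propagation} and Lemma~\ref{lem:integrated}(b) with $\kappa=1$, where the exponent is $1/\max\{d+2,d+1\}=1/(d+2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
Let $\ell=Mm_Y$ and $\varepsilon=\frac1{32}(\log\ell/\ell)^{1/(d+2)}$. Place $J=\lfloor1/(8\varepsilon)\rfloor^d$ cubes of side $8\varepsilon$ with disjoint interiors in $Q$, and call their centers $z_1,\dots,z_J$. For large $\ell$ we have $J\ge\ell^{1/4}$. Problem $v$ is the member of the family in Appendix~\ref{app:lower} with
\[
\pi_-=\tfrac14,\qquad\pi_+=\tfrac14+\psi_{z_v,\varepsilon},\qquad f_2(t_0,\cdot)=1-\varepsilon .
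\]
The payoffs and costs do not depend on $v$. In problem $v$ we have $G(z_v)=\varepsilon$, and $G=-\varepsilon$ at the other centers. If $\mathcal E_0(Q)<\varepsilon$, then $z_v$ is the center at which $\widehat V_2(t_0,\cdot)$ is largest. If $\mathcal S_0(Q)<\varepsilon$, then $z_v$ is the only center at which the strategy leaves mode $1$ at $t_0$. These two rules define two estimators of $v$.

Let $\P_v$ be the law of the data in problem $v$, and let $\P_\circ$ be the law without a bump. The two models differ only in the $M(1+m_Y)\le2\ell$ transitions started at $t_0$. For a transition from $x$, the Kullback--Leibler divergence is at most the $\chi^2$-divergence, which equals $6\psi_{z_v,\varepsilon}(x)^2$. By the chain rule,
\[
\mathrm{KL}(\P_v\,\|\,\P_\circ)\le2\ell\cdot24\varepsilon^2(8\varepsilon)^d\le\ell(8\varepsilon)^{d+2}\le\tfrac1{64}\log\ell .
\]
Let $v$ be uniformly distributed. By Fano's inequality, any estimator of $v$ is wrong with probability at least $1-(\frac1{64}\log\ell+\log2)/\log J$, which exceeds $3/4$ for large $\ell$. Both of our estimators are therefore wrong with probability at least $1/2$ on average over $v$, and hence for some $v$.
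\end{proof}

\section{Proof of Theorem~\ref{thm:4}}

Since $q>2d/(d-1)$, condition \eqref{eq:gamma} holds with $\gamma=0$. Since $\kappa>d/(d-1)$, we have $1+d/\kappa<d$. Lemma~\ref{lem:integrated}(b) then gives $P_{n,m}(wR_m)\le Cp^{1/d}$ on $Q$. The proof of Theorem~\ref{thm:1} applies with this bound in place of Lemma~\ref{lem:integrated}(a).\qed

\section{Jump diffusion processes and verification of the assumptions}\label{app:verify}

We begin with two reductions. The inequality $w(y)\le w(x)W(x,y)$ and the triangle inequality give $W(x,z)\le W(x,y)W(y,z)$. So \eqref{eq:moment} follows from its one-step version after enlarging $K$. By Jensen's inequality, \eqref{eq:subexp} holds for large $K$ as soon as some exponential moment of $W(x,X_{t_{n+1}})$, given $X_{t_n}=x$, is bounded uniformly in $n$ and $x$.

\begin{proposition}\label{prop:envelope}
Suppose that $\rho_n$ is differentiable in $x$ and that
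\[
\rho_n(x,y)+\|\nabla_x\rho_n(x,y)\|\le\Phi(y-x),\qquad\int w^q\Phi<\infty.
\]
Then Assumption~\ref{ass:kernel} holds. If also $\int e^{c\|z\|}\Phi(z)\diff z<\infty$ for some $c>0$, then \eqref{eq:subexp} holds.
\end{proposition}

\begin{proof}
The moment bounds follow from $W(x,y)\le w(y-x)$. Let $\|x-x'\|\le1$ and $x_v=x+v(x'-x)$ for $v\in[0,1]$. Then $W(x,y)\le2w(y-x_v)$. Integrating the gradient along this segment bounds the left side of \eqref{eq:lip} by $2^q\|x-x'\|\int w^q\Phi$.
\end{proof}

This covers \eqref{eq:AAO} for every $q$. It also gives Assumption~\ref{ass:kernel} for the polynomial envelopes $\Phi=Cw^{-d-q'}$ with $q'>q$.

\begin{proposition}\label{prop:euler}
Suppose that, given $X_{t_n}=x$,
\[
X_{t_{n+1}}=x+b_n(x)\Delta t+\sqrt{\Delta t}\,\sigma_n(x)Z+\Gamma_n(x)J,
\]
where $Z$ is standard Gaussian in $\R^d$ and the jump increment $J$ is independent of $Z$, with a law that does not depend on $x$. Let $b_n$, $\sigma_n$ and $\Gamma_n$ be Lipschitz, and let the $d\times d$ matrices $\sigma_n(x)$ have uniformly bounded inverses. If $\kappa\ge1$ and $\E\|J\|^{q+\kappa}<\infty$, then Assumption~\ref{ass:kernel} and \eqref{eq:kappa} hold for some $K$. If $\|J\|$ has an exponential moment, then \eqref{eq:subexp} holds as well.
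\end{proposition}

\begin{proof}
The coefficients grow at most linearly, so $W(x,X_{t_{n+1}})\le C(1+\|Z\|+\|J\|)$. This gives the claims about \eqref{eq:moment} and \eqref{eq:subexp}.

Let $x_v$ be as above. Given $J$, the transition from $x_v$ has density
\[
\varphi_v(y)=\frac{e^{-\|z_v\|^2/2}}{(2\pi\Delta t)^{d/2}|\det\sigma_n(x_v)|},\qquad
z_v=\frac{\sigma_n(x_v)^{-1}\big(y-x_v-b_n(x_v)\Delta t-\Gamma_n(x_v)J\big)}{\sqrt{\Delta t}}.
\]
These are Lipschitz functions of $v$. For almost every $v$,
\[
\|\partial_vz_v\|\le C\|x-x'\|(1+\|J\|+\|z_v\|),\qquad
\big|\partial_v\log|\det\sigma_n(x_v)|\big|\le C\|x-x'\|.
\]
Consequently
\[
|\partial_v\log\varphi_v(y)|\le C\|x-x'\|(1+\|J\|)(1+\|z_v\|)^2.
\]
Linear growth and $w(x_v)\le2w(x)$ also give $W(x,y)\le C(1+\|J\|)(1+\|z_v\|)$. By Jensen's inequality,
\[
\big|\varphi_0^{1/\kappa}-\varphi_1^{1/\kappa}\big|^\kappa\le\int_0^1|\partial_v\log\varphi_v|^\kappa\varphi_v\diff v .
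\]
Since $z_v$ is standard Gaussian under $\varphi_v(y)\diff y$, we obtain
\[
\int W(x,y)^q\big|\varphi_0(y)^{1/\kappa}-\varphi_1(y)^{1/\kappa}\big|^\kappa\diff y\le C\|x-x'\|^\kappa(1+\|J\|)^{q+\kappa}.
\]
Finally, $\rho_n(x_v,y)=\E\varphi_v(y)$, where the expectation is over $J$. The triangle inequality in $L^\kappa$ gives
\[
\big|\rho_n(x,y)^{1/\kappa}-\rho_n(x',y)^{1/\kappa}\big|^\kappa\le\E\big|\varphi_0(y)^{1/\kappa}-\varphi_1(y)^{1/\kappa}\big|^\kappa .
\]
The last two displays prove \eqref{eq:kappa}. The same argument with $\kappa=1$ proves \eqref{eq:lip}.
\end{proof}

\end{document}
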